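# The Price of Never Being Worse than UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian bandits with unit variance, one strategy can be minimax optimal, asymptotically optimal and never worse than UCB up to constant factors (Lattimore, 2018). We show that this is impossible when the arms may have different variances, and we determine what is lost. With $k\le\sqrt n$ arms, and outside a narrow range of variance ratios, the least worst-case regret of a strategy that keeps the guarantee of UCB has order

$$\sqrt{n\Big(\sum_i\sigma_i^2+\sigma_{\max}^2\log\min\{\sigma_{\max}^2/\sigma_{\min}^2,\;n\}\Big)}.$$

The lower bound holds even if the variances are known. It is attained by an asymptotically optimal strategy that knows neither the variances nor the horizon. The strategy rests on a rule for choosing confidence levels that applies in any noise model. For rewards in $[0,1]$, the same rule shows that the least worst-case regret compatible with the guarantee of UCB-V is $\Theta(\sqrt{n(k+\log n)})$.

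**Keywords:** stochastic bandits, unknown variance, confidence levels, regret trade-offs.

## 1. Introduction

There are $k\ge2$ arms. Arm $i$ yields independent Gaussian rewards with unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The regret, the total variance and the variance ratio are

$$\mathcal R_n=\sum_i\Delta_i\,\mathbb E[T_i(n)],\qquad V=\sum_i\sigma_i^2,\qquad \rho=\frac{\sigma_{\max}^2}{\sigma_{\min}^2}.$$

Lattimore (2018) judged strategies by three criteria and proved that ADA-UCB meets all of them when the horizon is known and every variance is one. He asked what happens for other noise models and for unknown variances. He also asked for a clean analysis without a known horizon. In our setting the criteria take the following form.

**Worst-case optimality.** For fixed variances, let

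$$\mathcal R_n^{\rm WC}=\sup\Big\{\mathcal R_n:\ \sum_i\Delta_i\le\sqrt{nV}\Big\}.$$

The constraint prevents the first pull of each arm from dominating. For unit variances and $n\ge k$ it admits all gaps in $[0,1]$. With known variances the minimax rate is $\sqrt{nV}$ (Remark 7 and Theorem 8).

**Asymptotic optimality.** Burnetas and Katehakis (1996) showed that a strategy with subpolynomial regret on every instance satisfies

$$\liminf_{n\to\infty}\frac{\mathcal R_n}{\log n}\ge\sum_{i:\Delta_i>0}\frac{2\Delta_i}{\log(1+\Delta_i^2/\sigma_i^2)}.\tag{1}$$

A strategy is asymptotically optimal if the ratio always converges to the right-hand side.

**The sub-UCB criterion.** UCB1-NORMAL (Auer et al., 2002a) satisfies

$$\mathcal R_n\le\beta\sum_{i:\Delta_i>0}\Big(\frac{\sigma_i^2}{\Delta_i}+\Delta_i\Big)\qquad\text{for all }\mu,\tag{2}$$

with $\beta$ a universal multiple of $\log n$. We call any such strategy sub-UCB. The variances of optimal arms do not appear in (2). This has no effect when all variances agree, but in general it puts (2) in conflict with minimax optimality.

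**Contributions.** The main result identifies

$$\sqrt{n\big(V+\sigma_{\max}^2\log(\rho\wedge n)\big)}\tag{3}$$

as the optimal worst-case regret among sub-UCB strategies. Corollary 9 gives the precise range. The rate that follows from (2) alone is $\sqrt{nV\log n}$, and we know of no better earlier bound for unknown variances. In (3) the logarithm is paid for one arm only, and that payment is unavoidable. The result has three parts.

(a) An anytime strategy, CREDIT-UCB, attains (3), is sub-UCB and is asymptotically optimal, without knowing the variances (Theorem 1).

(b) A lower bound holds for each variance vector separately. In particular, with two arms, every minimax optimal strategy pulls the wrong arm a linear number of times on an instance where UCB pulls it $O(\log n)$ times (§5).

(c) Any fixed-sample upper confidence bound can be used in the strategy. The resulting regret bound involves only the suboptimal arms. For bounded rewards, the price in the worst case is that of $\log n$ additional arms (§6).

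**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\wedge,\vee$ for minimum and maximum, and $\log_+x=\log(1\vee x)$. Each arm has an infinite stack of rewards, drawn in advance and revealed in order. A sample $B$ has size $s_B$, mean $\hat\mu_B$ and unbiased sample variance $\hat v_B$.

## 2. The strategy

For a sample $B$ and $\delta\in(0,1]$, define

$$U(B,\delta)=\hat\mu_B+\sqrt{\hat v_B\big(\delta^{-2/(s_B-1)}-1\big)},\qquad \delta_0(s,t)=\frac1{k s^2\,t\log^2(et)}.$$

CREDIT-UCB first pulls each arm 64 times. Let $\hat v_{i,0}$ be the variance of this initial sample, and put $v_0=\min_i\hat v_{i,0}/k$.

The remaining rewards of each arm are divided into consecutive *blocks* $r=1,2,\dots$ of sizes $s_r=64\cdot2^{r-1}$, with sample variances $\hat v_{i,r}$. Each block doubles the number of samples from its arm. A block is *opened* when its first reward is requested, and its pulls need not occur in consecutive rounds. Two numbers are assigned to a block as it is opened, before any of its rewards is seen.

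* The *layer* of block $r$ of arm $i$ is
$$P_{i,r}=\sqrt2\,P_{i,r-1}\ \vee\ \lfloor s_r/\hat v_{i,r-1}\rfloor_{\sqrt2},\qquad P_{i,0}=0,$$
where $\lfloor\cdot\rfloor_{\sqrt2}$ rounds down to an integer power of $\sqrt2$. The layer estimates the precision $s_r/\sigma_i^2$ and increases strictly with $r$.

* The *credit* of a block $B$ in layer $P_B$ is
$$x_B=v_0P_B+\sum_{B'}s_{B'},$$
where the sum is over the blocks opened earlier in the same layer. The first term is called the *subsidy*.

The error probability allowed to block $B$ in round $t$ is

$$\delta_B(t)=\delta_0(s_B,t)\vee\Big(1\wedge\Big(\frac{x_B}{64t}\Big)^2\Big).$$

After the initial pulls, the strategy plays an arm with the largest index $\gamma_i(t)$. The *ordinary index* of arm $i$ is $U$ applied to all its observed rewards, with error probability $\delta_0(T_i(t-1),t)$. If the most recently opened block $B$ of arm $i$ is complete, then $\gamma_i(t)$ is the smaller of the ordinary index and $U(B,\delta_B(t))$. Otherwise $\gamma_i(t)$ is the ordinary index.

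**Relation to other algorithms.** The ordinary index is a variant of that of Cowan et al. (2018), who proved asymptotic optimality for unknown variances. Honda and Takemura (2014) did so for Thompson sampling. The new ingredient is the confidence level in the last row of Table 1.

| Strategy | Confidence level, up to inflation |
|---|---|
| UCB (Auer et al., 2002a) | $t$ |
| MOSS (Audibert and Bubeck, 2009) | $n/(kT_i)$ |
| OCUCB (Lattimore, 2015) | $n/t$ |
| ADA-UCB (Lattimore, 2018) | $n/\sum_j\big(T_i\wedge\sqrt{T_iT_j}\big)$ |
| CREDIT-UCB | $t/x_B$ |

*Table 1: Choices of confidence level.*

Tuning the level with the pull counts of other arms is due to Lattimore (2016, 2018). His proofs show that those counts grow quickly enough. Here the counts are frozen in order of arrival, and no such argument is needed.

For bounded rewards, Garivier et al. (2022) combine minimax and asymptotic optimality by switching between two indices. Izri et al. (2026) take the smaller of a variance-aware and a variance-free bonus. Qin et al. (2025) study the three criteria in one-parameter exponential families, where the mean determines the variance.

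Layers of accuracy appear in Auer (2002). Earning an error budget resembles alpha-investing (Foster and Stine, 2008). Absorbing a fraction of the regret into the left-hand side is the self-bounding device of Wei and Luo (2018) and Zimmert and Seldin (2021).

**Computation.** Running sums for each arm and one counter for each layer suffice. A round takes $O(k)$ arithmetic operations.

**Regret bound.** For a set of arms $A$, let $V_A=\sum_{i\in A}\sigma_i^2$ and $\sigma_A=\max_{i\in A}\sigma_i$. Both are zero when $A$ is empty.

**Theorem 1.** *For all means and variances, all $n\ge2$ and all sets of arms $A$, CREDIT-UCB satisfies*

$$\mathcal R_n\le C\Bigg(\sum_i\Delta_i+\sum_{i\notin A:\,\Delta_i>0}\frac{\Delta_i\log n}{\log(1+\Delta_i^2/\sigma_i^2)}+\sqrt{n\big(V_A+\sigma_A^2\log(k\rho\wedge n)\big)}\Bigg).\tag{4}$$

*Moreover:*

*(a) $\mathcal R_n^{\rm WC}$ is at most a universal multiple of (3).*

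*(b) The strategy is sub-UCB.*

*(c) The strategy is asymptotically optimal.*

**Intuition for bound and strategy.** An underestimate made by block $B$ disappears as $t$ grows, and the expected round in which it ends is a small fraction of $x_B$. Credit therefore measures how many rounds the block may waste.

Consider any set of good arms. The first of them to reach a layer gets all its credit, apart from the subsidy, from arms outside the set. The rounds it may waste are thus a small fraction of the pulls already spent on worse arms. This keeps the sub-UCB guarantee.

For the worst case, blocks in layer $P$ have sizes near $P\sigma_i^2$. Most arrive after a substantial part of the layer has been filled, so they have ample credit and narrow intervals. The exceptions are blocks larger than all their predecessors together. Their sizes grow geometrically, so jointly they cost as much as one arm of variance $\sigma_{\max}^2$.

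## 3. Asymptotic analysis

We assume $n\ge64k$ in §§3 and 4, since otherwise $\mathcal R_n\le64\sum_i\Delta_i$. Then $\delta_0(s,n)\ge n^{-5}$ for $s\le n$. Define

$$Y_i=\sup_{r\ge0}\Big(\frac{\hat v_{i,r}}{\sigma_i^2}\vee\frac{\sigma_i^2}{\hat v_{i,r}}\Big),\qquad Y=\max_iY_i.$$

Let $N_i(u)$ be the number of $s\in[64,n]$ for which the first $s$ rewards of arm $i$ give $U(\cdot,\delta_0(s,n))\ge\mu_i+u$. The following facts are proved in Appendix A.

**Lemma 2.** *Let $B$ be a sample of fixed size $s\ge64$ from arm $i$.*

*(a) $\mathbb P(U(B,\delta)<\mu_i)\le\delta$.*

*(b) $\mathbb P(\hat v_B/\sigma_i^2\notin[1/2,2])\le2e^{-cs}$, and $\mathbb P(Y_i\ge z)\le Cz^{-31}$ for $z\ge1$.*

*(c) For $\Delta_i>0$ and $u>0$,*

$$\mathbb E N_i(\Delta_i/2)\le C+\frac{C\log n}{\log(1+\Delta_i^2/\sigma_i^2)},\qquad\limsup_{n\to\infty}\frac{\mathbb EN_i(u)}{\log n}\le\frac2{\log(1+u^2/\sigma_i^2)}.$$

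Unrolling the definition of the layers gives

$$\frac1{\sqrt2\,\hat v_{i,r-1}}\le\frac{P_{i,r}}{s_r}\le\max_{1\le j\le r}\frac{\sqrt{s_j/s_r}}{\hat v_{i,j-1}}.\tag{5}$$

Hence every block $B$ of arm $i$ satisfies

$$\sigma_i^2/Y_i\le s_B/P_B\le\sqrt2\,\sigma_i^2Y_i.\tag{6}$$

We next bound how long an underestimate lasts. Each "last round" below is zero if no such round exists.

Let $\tau_0$ be the last $t\ge1$ for which $U(B,\delta_0(s_B,t))<\mu_i$ for some arm $i$ and some $B$ that is either a block of that arm or an initial segment of its stack of size at least 64. For an opened block $B$ of arm $i$, let $D_B(z)$ be the last $t\ge1$ with

$$U\big(B,\,1\wedge(x_B/(64t))^2\big)<\mu_i-z.$$

Finally, let $q_B(z)$ be the probability that $U(\cdot,1)<\mu_i-z$ on a fresh sample of size $s_B$. For Gaussian rewards, $q_B(z)\le\exp(-s_Bz^2/(2\sigma_i^2))$.

**Lemma 3.** *Let $z>0$. If $\gamma_i(t)<\mu_i-z$, then either $t\le\tau_0$, or $t\le D_B(z)$ for the block $B$ most recently opened by arm $i$. Furthermore, $\mathbb E\tau_0\le1$ and*

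$$\mathbb E\big[D_B(z)\mid\text{history when $B$ is opened}\big]\le\frac{x_B\sqrt{q_B(z)}}{32}.$$

*Proof.* The first claim follows from the definition of the index. Since $U$ is non-increasing in $\delta$, the conditions defining $\tau_0$ and $D_B(z)$ hold on initial intervals of rounds. By Lemma 2(a),

$$\mathbb E\tau_0\le\sum_{t\ge1}\sum_{s\ge64}2k\,\delta_0(s,t)\le1.$$

When $B$ is opened, its credit is fixed and its rewards are independent of the history. The conditional expectation of $D_B(z)$ is therefore at most

$$\int_0^\infty q_B(z)\wedge\Big(\frac{x_B}{64t}\Big)^2dt=\frac{x_B\sqrt{q_B(z)}}{32}.\qquad\blacksquare$$

Let $\tau(z)$ be the last round $t\in(64k,n]$ in which every index is below $\mu^*-z$. If arm $i$ is pulled in a later round, other than during initialisation, its ordinary index is at least $\mu^*-z$. Distinct pulls occur at distinct sample sizes, so

$$T_i(n)\le64+T_i(\tau(z))+N_i(\Delta_i-z).\tag{7}$$

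*Proof of Theorem 1(c).* Suppose that arm 1 is optimal. Each arm has at most one block in a layer, and $v_0\le VY$. By (6), every block of arm 1 has

$$x_B\le3P_BVY\le3s_BVY^2/\sigma_1^2.$$

Lemma 3 applied to arm 1 gives

$$\mathbb E\tau(z)\le1+\frac{CV\,\mathbb E[Y^2]}{\sigma_1^2}\sum_{r\ge1}s_r\exp\Big(-\frac{s_rz^2}{4\sigma_1^2}\Big).$$

This is finite and independent of $n$. Take expectations in (7), apply Lemma 2(c), and let $z\downarrow0$. The resulting upper limit matches (1). $\blacksquare$

## 4. Finite-time analysis

The proof of (4) has two parts. Lemmas 4 and 5 show that underestimates account for at most half of the regret, apart from a small remainder. Lemma 6 then adds up the widths of the confidence intervals.

Let $M(y)=\sum_{i:\Delta_i>y}T_i(n)$, so that $\mathcal R_n=\int_0^\infty\mathbb EM(y)\,dy$.

**Lemma 4.** *With $h=C\sigma_{\min}^2$, every $z>0$ satisfies*

$$\mathbb E\tau(z)\le1+\frac{\mathbb EM(z/2)}{16}+\frac h{z^2}.$$

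*Proof.* Let $S=\{i:\Delta_i\le z/2\}$. Call a block a *pioneer* if it belongs to an arm in $S$, is opened by round $n$, and is the first block of any arm in $S$ to be opened in its layer. Whether a block is a pioneer is determined when it is opened.

Suppose all indices are below $\mu^*-z$ in round $t$. Then $\gamma_i(t)<\mu_i-z/2$ for every $i\in S$. If no arm in $S$ has opened a block, then $t\le\tau_0$. Otherwise, take the largest layer that $S$ has reached. Its pioneer is the most recently opened block of its arm, because layers increase strictly along each arm. Lemma 3 therefore gives

$$\tau(z)\le\tau_0+\sum_{B\text{ pioneer}}D_B(z/2),\qquad\mathbb E\tau(z)\le1+\frac1{32}\,\mathbb E\sum_{B\text{ pioneer}}x_B\sqrt{q_B(z/2)}.$$

Apart from its subsidy, the credit of a pioneer comes from blocks of arms outside $S$. Each such block is counted at most once, since a layer has at most one pioneer. The blocks opened by arm $j$ have total size at most $2T_j(n)$. These credits thus sum to at most $2M(z/2)$.

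By (6), the subsidies contribute at most

$$\sum_Pv_0P\exp\Big(-\frac{Pz^2}{16Y}\Big)\le\frac{Cv_0Y}{z^2},$$

where $P$ ranges over the integer powers of $\sqrt2$. If $b$ is an arm of least variance, then

$$\mathbb E[v_0Y]\le\frac{\sigma_{\min}^2}{k}\sum_i\mathbb E[Y_bY_i]\le C\sigma_{\min}^2.\qquad\blacksquare$$

Define

$$W_i=\mathbb E\sum_Bs_B\big(U(B,\delta_B(n))-\mu_i\big)_+,$$

where the sum is over the blocks opened by arm $i$ in the first $n$ rounds.

**Lemma 5.** *Let $I$ be a nonempty set of suboptimal arms, and let $d=\min_{i\in I}\Delta_i$. Then*

$$\mathcal R_n\le C\sum_i\Delta_i+\frac{Ch}d+2\sum_{i\notin I}\Delta_i\mathbb ET_i(n)+2\sum_{i\in I}\min\{\Delta_i\mathbb EN_i(\Delta_i/2),\,8W_i\}.$$

*Proof.* We first show that each suboptimal arm satisfies

$$\Delta_i\mathbb ET_i(n)\le128\Delta_i+2\Delta_i\mathbb ET_i(\tau(\Delta_i/2))+\min\{\Delta_i\mathbb EN_i(\Delta_i/2),\,8W_i\}.\tag{8}$$

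The bound involving $N_i$ follows from (7). For the other bound, suppose $T_i(n)>128$. Let $t$ be the round in which arm $i$ opens its last block, and let $B$ be its preceding block. Then $T_i(n)\le2T_i(t-1)=4s_B$.

If $t\le\tau(\Delta_i/2)$, this is at most $2T_i(\tau(\Delta_i/2))$. Otherwise,

$$U(B,\delta_B(n))\ge\gamma_i(t)\ge\mu_i+\Delta_i/2,$$

so $\Delta_iT_i(n)\le8s_B(U(B,\delta_B(n))-\mu_i)$. This proves (8).

Since $\tau$ is non-increasing,

$$\sum_{i\in I}\Delta_iT_i(\tau(\Delta_i/2))=\int_0^{\Delta_{\max}}\sum_{i\in I:\Delta_i>y}T_i(\tau(\Delta_i/2))\,dy\le\int_0^{\Delta_{\max}}\tau\Big(\frac{y\vee d}2\Big)dy.$$

By Lemma 4, the expectation of the last integral is at most

$$\Delta_{\max}+\frac1{16}\int_0^\infty\mathbb EM(y/4)\,dy+\frac{8h}d=\Delta_{\max}+\frac{\mathcal R_n}4+\frac{8h}d.$$

Sum (8) over $I$, add the regret of the remaining arms, and subtract $\mathcal R_n/2$ from both sides. $\blacksquare$

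**Lemma 6.** *For every set of arms $A$,*

$$\sum_{i\in A}W_i\le C\sqrt{n\big(V_A+\sigma_A^2\log(k\rho\wedge n)\big)}.$$

*Proof.* All sums over $B$ below are restricted to blocks of arms in $A$ that are opened by round $n$. Let $\sigma_B$ be the standard deviation of the arm that owns $B$, and put $L_B=\log(1/\delta_B(n))$.

Condition on the history when $B$ is opened. Using $\mathbb E\sqrt{\hat v_B}\le\sigma_B$ and $e^a-1\le ae^a$, we obtain

$$\sum_{i\in A}W_i\le\mathbb E\sum_B\sigma_B\sqrt{s_B}\,\phi_B,\qquad\phi_B=1+2\sqrt{L_B}\,e^{L_B/(s_B-1)}.\tag{9}$$

*Step 1: bounds on $\phi_B$.* Since $L_B\le5\log n$ and $s_B\ge64$, we always have

$$\phi_B\le Cn^{1/8}.\tag{10}$$

Put $y_B=1\vee n/(x_B+s_B)$, and call $B$ *poor* if $x_B<s_B$. A block that is not poor has $L_B\le2\log(128y_B)$, and hence $\phi_B\le Cy_B^{1/8}$.

For a poor block, (6) and $v_0\ge\sigma_{\min}^2/(kY)$ give

$$\frac n{x_B}\le\frac{2y_Bs_B}{v_0P_B}\le3y_Bk\rho Y^2.$$

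If also $s_B\ge\sqrt n$, then the exponential in (9) is bounded, so

$$\phi_B\le C\big(y_B^{1/8}+\sqrt\Lambda\big),\qquad\Lambda=\log(k\rho Y^2\wedge n).\tag{11}$$

Jensen's inequality and $\mathbb E[Y^2]\le Ck$ show that $\mathbb E\Lambda\le C\log(k\rho\wedge n)$.

*Step 2: the terms involving $y_B$.* Let $\Psi=\sum_{i\in A}\sigma_i^2Y_i$, so that $\mathbb E\Psi\le CV_A$. Fix a layer $P$, and let $m$ be the total size of its blocks. Each arm contributes at most one block, which is no larger than that arm's pull count. Together with (6), this gives $m\le n\wedge\sqrt2P\Psi$.

List these blocks in the order in which they were opened. Then $x_B+s_B$ is at least the sum of the sizes up to and including $B$. Consequently,

$$\sum_{B:P_B=P}s_By_B^{1/6}\le\int_0^m(n/u)^{1/6}du=\tfrac65n^{1/6}m^{5/6}.$$

By (6) we also have $\sum_{B:P_B=P}\sigma_B^4P/s_B\le\Psi$. Hölder's inequality now yields

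$$\sum_{B:P_B=P}\sigma_B\sqrt{s_B}\,y_B^{1/8}\le\Big(\frac\Psi P\Big)^{1/4}\Big(\sum_{B:P_B=P}s_By_B^{1/6}\Big)^{3/4}\le C\sqrt{n\Psi}\,\min\{\xi^{3/8},\xi^{-1/4}\},$$

where $\xi=P\Psi/n$. The layers form a geometric grid, so the sum over all layers is at most $C\sqrt{n\Psi}$. Its expectation is at most $C\sqrt{nV_A}$.

*Step 3: poor blocks.* Two poor blocks cannot share both size and layer, because the later one would have credit at least its size.

Consider poor blocks of size at most $m$ that satisfy

$$\sigma_B^2/z\le s_B/P_B\le z\sigma_B^2.$$

For each fixed size, the values $s_B/P_B$ are distinct points of a geometric grid and are at most $z\sigma_A^2$. Moreover, $\sigma_B\le\sqrt{zs_B/P_B}$. Summing first over layers and then over sizes gives

$$\sum_{\text{such }B}\sigma_B\sqrt{s_B}\le Cz\sigma_A\sqrt m.\tag{12}$$

Let $G$ be the event that $Y\le n^{1/8}$ and that every block or initial sample of size at least $n^{1/4}$ estimates its variance within a factor of two. By Lemma 2(b) and $k\le n$, we have $\mathbb P(G^c)\le C/n$.

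On $G$, the poor blocks smaller than $\sqrt n$ satisfy (12) with $z=\sqrt2n^{1/8}$ and $m=\sqrt n$. By (10), they contribute at most $C\sigma_A\sqrt n$ to (9).

On $G$, the poor blocks of size at least $\sqrt n$ satisfy (12) with $z=3$ and $m=n$. To see this, use (5). The estimate $\hat v_{i,r-1}$ is accurate within a factor of two. A term of the maximum in (5) is at most $2/\sigma_i^2$ if $\hat v_{i,j-1}$ is based on at least $n^{1/4}$ rewards. Otherwise $s_j\le2n^{1/4}$, and the term is at most

$$\sqrt2\,n^{-1/8}Y/\sigma_i^2\le\sqrt2/\sigma_i^2.$$

The terms involving $\sqrt\Lambda$ in (11) therefore contribute at most $C\sigma_A\sqrt{n\Lambda}$.

Finally, on any outcome,

$$\sum_B\sigma_B\sqrt{s_B}\le C\sum_{i\in A}\sigma_i\sqrt{T_i(n)}\le C\sqrt{nV_A}.$$

By (10), the event $G^c$ contributes at most $C\sqrt{nV_A}$ to the expectation in (9). Adding the contributions proves the lemma. $\blacksquare$

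*Proof of Theorem 1.* Put $\varepsilon=\sqrt{V_A/n}$. Let $I$ consist of all suboptimal arms except those in $A$ with $\Delta_i\le\varepsilon$. The arms outside $I$ contribute at most $n\varepsilon=\sqrt{nV_A}$, so we may assume that $I$ is nonempty.

Apply Lemma 5, using Lemma 6 for arms in $A$ and Lemma 2(c) for the others. It remains to bound $h/d$. If $i\in I$ has gap $d$, then $h/d\le C\sigma_i^2/\Delta_i$. This is at most $C\sqrt{nV_A}$ when $i\in A$, and at most $C\Delta_i/\log(1+\Delta_i^2/\sigma_i^2)$ otherwise. This proves (4).

For (a), let $A$ contain all arms. The claim is immediate if $\rho\ge n$. Otherwise use

$$\log(k\rho)\le2\log\rho+k/\rho\qquad\text{and}\qquad k\sigma_{\max}^2/\rho\le V.$$

For (b), take $A$ empty and use $1/\log(1+g)\le1+1/g$. Part (c) was proved in §3. $\blacksquare$

**Remark 7.** Suppose the variances are known, and fix $\beta\ge1$. Use them in place of the estimates in the layers, and set

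$$U(B,\delta)=\hat\mu_B+\sigma_i\sqrt{2\log(1/\delta)/s_B},\qquad v_0=\beta\sigma_{\min}^2\wedge\sigma_{\max}^2.$$

The proofs then apply with $Y=1$, $h=Cv_0$ and $\Lambda=\log(e\sigma_{\max}^2/v_0\wedge n)$. Writing $\Delta_{\min}$ for the least positive gap, they give

$$\mathcal R_n\le C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\sigma_i^2\log n}{\Delta_i}\Big)+\frac{C\beta\sigma_{\min}^2}{\Delta_{\min}},\qquad\mathcal R_n^{\rm WC}\le C\sqrt{n\Big(V+\sigma_{\max}^2\log_+\Big(\frac\rho\beta\wedge n\Big)\Big)}.$$

Taking $\beta=\rho$ gives the minimax rate $\sqrt{nV}$.

## 5. A lower bound

We use the standard change-of-measure inequality (see Garivier et al., 2019). Let $\mathbb P$ and $\mathbb P'$ be the laws of the history on two instances that differ only in arm $a$, whose reward laws are $\nu$ and $\nu'$. Then every event $E$ with $\mathbb P(E)\ge1/2$ satisfies

$$\mathbb E[T_a(n)]\operatorname{KL}(\nu,\nu')=\operatorname{KL}(\mathbb P,\mathbb P')\ge\frac12\log\frac1{4\mathbb P'(E)}.\tag{13}$$

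**Theorem 8.** *Fix the variances and a horizon $n\ge4k$, and allow the strategy to depend on both. Every strategy has $\mathcal R_n^{\rm WC}\ge\sqrt{nV}/8$. If the strategy satisfies (2) for some $\beta\ge1$, then*

$$\mathcal R_n^{\rm WC}\ge c\sqrt{n\big(V+\sigma_{\max}^2\log_+Q\big)},\qquad Q=\frac{\rho\wedge\sqrt{n/k}}\beta.$$

*Proof.* When all means are zero, some arm $i$ has $\mathbb ET_i(n)\le n\sigma_i^2/V$. Put $D_0=\sqrt{V/n}/2$. Changing the mean of this arm to either $D_0$ or $-D_0$ gives relative entropy at most $1/8$. By Pinsker's inequality, either change moves $\mathbb ET_i(n)$ by at most $n/4$. The regrets on the two new instances therefore sum to at least $nD_0/2$. Both instances satisfy the constraint in the definition of $\mathcal R_n^{\rm WC}$, which proves the first claim.

For the second claim, put

$$D^2=\frac{\sigma_{\max}^2\log_+(Q/32)}{8n}.$$

If $nD^2<V$, the first claim suffices. Assume that $nD^2\ge V$.

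Choose distinct arms $a$ and $b$ of largest and least variance. Set $\mu_a=-D$, $\mu_b=0$ and $\mu_j=-\sigma_j$ for every other arm. These gaps sum to at most $D+\sqrt{kV}\le\sqrt{nV}$. Obtain $\mu'$ by changing the mean of arm $a$ to $D$.

Under $\mu'$, every arm other than $a$ has gap at least $D$. Condition (2) bounds the regret by

$$\beta\big(\sigma_{\min}^2/D+kD+2\sqrt{kV}\big).$$

For $E=\{T_a(n)<n/2\}$, it follows that

$$\mathbb P'(E)\le2\beta\Big(\frac1\rho+3\sqrt{\frac kn}\Big)\le\frac8Q.$$

If $\mathbb P(E)\ge1/2$, then (13) would give

$$\frac14\log\frac Q{32}=\frac{2nD^2}{\sigma_{\max}^2}\ge\frac12\log\frac Q{32}.$$

This is impossible because the logarithm is positive. Hence $\mathbb P(E)<1/2$, and the regret under $\mu$ is at least $nD/4$. $\blacksquare$

**Corollary 9.** *Let $\beta\ge C\log n$ for a sufficiently large universal $C$. Suppose that $n\ge k^2\vee\beta^8$ and $\rho\ge\beta^2$. Then the least worst-case regret among strategies satisfying (2) equals (3) up to universal constant factors, and CREDIT-UCB attains this order.*

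*Proof.* The assumptions give $Q\ge(\rho\wedge n)^{1/8}$. Apply Theorems 1 and 8. $\blacksquare$

When $\rho\ge n$, even weakening the logarithm in (2) to $n^{1/8}$ does not improve the order.

**Minimax optimal strategies must fail.** Take two arms with variances $1$ and $1/n$. Suppose that $\mathcal R_n^{\rm WC}\le K\sqrt n$, where $1\le K\le n/4$, and put $D=4K/\sqrt n$.

With means $(-D,0)$, the event $\{T_1(n)<n/2\}$ has probability at least $1/2$. By (13), with means $(D,0)$ we have

$$\mathbb ET_2(n)\ge\tfrac18e^{-64K^2}\,n.$$

On this instance a sub-UCB strategy has $\mathbb ET_2(n)=O(\log n)$. Lattimore (2018) showed that MOSS can be far worse than UCB, and repaired the defect for equal variances. With unequal variances, every minimax optimal strategy has such a defect.

## 6. Other noise models

Now let the arms have arbitrary reward distributions with finite means. Let $U(B,\delta)$ be any statistic that is non-increasing in $\delta$ and satisfies $\mathbb P(U(B,\delta)<\mu_i)\le\delta$ for samples of fixed size from arm $i$. Run CREDIT-UCB with this $U$, with layers $P_B=s_B$ and with no subsidy. Define $N_i$ as before.

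**Theorem 10.** *This strategy has the following properties for all $n\ge2$.*

*(a) Without further assumptions,*

$$\mathcal R_n\le C\sum_{i:\Delta_i>0}\Delta_i\big(1+\mathbb EN_i(\Delta_i/2)\big).$$

*(b) If $\mathbb E(U(B,\delta)-\mu_i)_+\le b\sqrt{\log(e/\delta)/s_B}$ for all arms, sample sizes and $\delta$, then*

$$\mathcal R_n\le Cb\sqrt{n(k+\log n)}+C\sum_i\Delta_i.$$

*(c) If $U(B,\delta)\ge\hat\mu_B$ and some optimal arm is subgaussian, then for each suboptimal arm and each $z>0$,*

$$\mathbb ET_i(n)\le\mathbb EN_i(\Delta_i-z)+O(1)\qquad\text{as }n\to\infty.$$

*Proof.* We may assume $n\ge64k$. Lemmas 3 to 5 use only the monotonicity and validity of $U$, except in the bound on the subsidies. They therefore hold here with $h=0$. Part (a) is Lemma 5 with $I$ the set of all suboptimal arms.

For (b), the $j$th block of size $s$ to be opened has credit $(j-1)s$, where $j\le k$ and $js\le n$. Its value of $L_B$ is at most $5\log n$ if $j=1$, and at most $2\log(128n/(js))$ otherwise. Summing over the geometrically increasing sizes gives

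$$\sum_iW_i\le Cb\Big(\sqrt{n\log n}+\sum_{j=2}^k\sqrt{n/j}\Big).$$

Now apply Lemma 5.

For (c), we have $x_B\le ks_B$, while $q_B(z)$ decays exponentially in $s_B$ for the optimal arm. Lemma 3 bounds $\mathbb E\tau(z)$ uniformly in $n$, and (7) finishes the proof. $\blacksquare$

For rewards in $[0,1]$, UCB-V (Audibert et al., 2009) guarantees

$$\mathcal R_n\le\beta\sum_{i:\Delta_i>0}\Big(\frac{\sigma_i^2}{\Delta_i}+1\Big),\tag{14}$$

with $\beta=C\log n$.

**Corollary 11.** *For rewards in $[0,1]$, one anytime strategy satisfies both (14), with $\beta=C\log n$, and*

$$\mathcal R_n\le C\sqrt{n(k+\log n)}\qquad\text{for all }n\ge k.$$

*Conversely, if $n\ge k$ and a strategy satisfies (14) on all instances with $\beta=n^{1/4}$, then its regret on some instance is at least $c\sqrt{n(k+\log n)}$.*

*Proof.* Maurer and Pontil (2009, Theorem 4) proved that

$$U(B,\delta)=1\wedge\Big(\hat\mu_B+\sqrt{\frac{2\hat v_B\log(2/\delta)}{s_B}}+\frac{7\log(2/\delta)}{3(s_B-1)}\Big)$$

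is below the mean with probability at most $\delta$. It satisfies the condition of Theorem 10(b) with a universal $b$.

Apply Bernstein's inequality to the rewards and to their squared deviations from $\mu_i$. For each $s\in[64,n]$, with probability at least $1-2/n$,

$$U(\cdot,\delta_0(s,n))-\mu_i\le C\Big(\sigma_i\sqrt{\frac{\log n}s}+\frac{\log n}s\Big).$$

Hence $\mathbb EN_i(\Delta_i/2)\le C(\sigma_i^2/\Delta_i^2+1/\Delta_i)\log n$. Theorem 10 gives both upper bounds.

Every strategy has worst-case regret at least $c\sqrt{kn}$ (Auer et al., 2002b). For the converse we may therefore assume that $k\le\log n$ and that $n$ exceeds a large universal constant.

Put $D=\sqrt{\log n/(256n)}$. Let all arms except the first pay exactly $1/2$. Let the first be Bernoulli, with mean $1/2-D$ under $\mathbb P$ and mean $1/2+D$ under $\mathbb P'$. For $E=\{T_1(n)<n/2\}$, condition (14) gives

$$\mathbb P'(E)\le\frac{2kn^{1/4}}{nD}\le2n^{-1/4}\log n.$$

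The relative entropy is at most $16nD^2=(\log n)/16$. For large $n$, inequality (13) forces $\mathbb P(E)<1/2$. The regret under $\mathbb P$ is then at least $nD/4$. $\blacksquare$

In particular, the minimax optimal strategy of Garivier et al. (2022) cannot have the guarantee of UCB-V. Also, for fixed $k$, the worst-case factor $\sqrt{\log n}$ of the variance-adaptive strategy of Ito et al. (2022) cannot be removed without losing (14).

## 7. Discussion

**The remaining range.** When $\rho$ is bounded, CREDIT-UCB is minimax optimal. When $\rho$ grows but remains $O(\log^2n)$, our bounds for unknown variances can differ by a factor of order $\sqrt{\log\log n}$. With known variances there is no such gap: Remark 7 matches Theorem 8 for every $\rho$, provided $\beta\ge C\log n$ and $n\ge k^2\vee\beta^8$. We have not determined the logarithm in (3) when $k$ is almost linear in $n$.

**Constants.** The numerical constants were chosen to simplify the proofs, and we make no empirical claims. The leading constant in (3) remains open. Theorem 1 also does not recover the finer dependence of ADA-UCB on the average gap and on the effective number of arms.

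**Adversarial rewards.** The lower bound of Corollary 11 applies to strategies designed for both stochastic and adversarial rewards. We do not know whether (14) can be combined with adversarial regret $O(\sqrt{n(k+\log n)})$.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410, 2009.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002a.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002b.

A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

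W. Cowan, J. Honda and M. Katehakis. Normal bandits of unknown means and variances. *JMLR*, 18, 2018.

D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B*, 70, 2008.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.

J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.

S. Ito, T. Tsuchiya and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. *COLT*, 2022.

L. Izri, B. Groz and S. Maniu. UCB-min: combining bandits under variance heterogeneity. arXiv:2611.12427, 2026.

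T. Lattimore. Optimally confident UCB: improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

H. Qin, K.-S. Jun and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback-Leibler Maillard sampling. arXiv:2502.14379, 2025.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## Appendix A. Proof of Lemma 2

The variables $Z=\sqrt s(\mu_i-\hat\mu_B)/\sigma_i$ and $X=(s-1)\hat v_B/\sigma_i^2$ are independent. The first is standard Gaussian and the second is chi-squared with $s-1$ degrees of freedom.

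**Part (a).** Put $a=\sqrt{\delta^{-2/(s-1)}-1}$. Then

$$\mathbb P(U(B,\delta)<\mu_i)\le\mathbb P(Z>a\sqrt X)\le\mathbb Ee^{-a^2X/2}=(1+a^2)^{-(s-1)/2}=\delta.$$

**Part (b).** For $z>1$, the Chernoff bounds for the two tails of $X$, together with $2\log z\le z-1/z$, give

$$\mathbb P\big(\hat v_B/\sigma_i^2\notin(1/z,z)\big)\le2\Big(\frac{e^{1-1/z}}z\Big)^{(s-1)/2}.\tag{15}$$

The base on the right is decreasing in $z$, less than one, and at most $e/z$. Taking $z=2$ proves the first claim. For $z\ge2$, summing (15) over the sizes $64,64,128,256,\dots$ gives $\mathbb P(Y_i\ge z)\le Cz^{-63/2}$. Enlarging $C$ covers $1\le z<2$.

**Part (c).** Put $g=\Delta_i^2/\sigma_i^2$. If a sample size $s$ is counted by $N_i(\Delta_i/2)$, then the first $s$ rewards satisfy at least one of

$$\hat\mu-\mu_i\ge\Delta_i/4,\qquad\hat v>2\sigma_i^2,\qquad n^{10/(s-1)}\ge1+g/32.$$

The probabilities of the first event sum to at most $32/g$. Those of the second sum to at most $C$. The third requires $s-1\le320\log n/\log(1+g)$. Since $\log(1+g)\le g$, the finite-time bound follows.

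For the limit, fix $\eta\in(0,1)$. By the Gaussian tail bound and (15), the events $\hat\mu-\mu_i\ge\eta u$ and $\hat v\ge(1+\eta)\sigma_i^2$ have summable probabilities. Every other sample size counted by $N_i(u)$ satisfies

$$(s-1)\,\kappa\le2\log\big(ks^2n\log^2(en)\big),\qquad\kappa=\log\Big(1+\frac{(1-\eta)^2u^2}{(1+\eta)\sigma_i^2}\Big).$$

This forces $s\le(2+o(1))\log n/\kappa$. Letting $\eta\downarrow0$ completes the proof. $\blacksquare$
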